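# How wide must a maximum be to block acceleration under interpolation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For convex objectives that combine a smooth loss with a nonsmooth interpolating model, subgradient descent has error $\mathcal O(1/T)$, and this is optimal in general. The known hard instance is a maximum of $T+1$ residuals. We ask what happens when each sample takes a maximum of only $k$ residuals. For convex objectives within a factor $\chi\ge2$ of such a model, we prove that the optimal dimension-free rate is $T^{-1-\Theta(1/(\sqrt\chi\log k))}$. For $k=1$ the objective is within a factor $\chi$ of an unknown quadratic but may still be nonsmooth, and the optimal exponent is exactly $1+\frac2\pi\arcsin\chi^{-1/2}$. The upper bounds come from one black-box momentum method, which accelerates whenever the objective is comparable to a squared seminorm on which the Hilbert transform is bounded. A stochastic version gains a linear speedup from minibatching. The lower bounds hold for all randomized algorithms.

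## 1 INTRODUCTION

Fang, Fan & Friedlander (2021) study convex objectives $f=\frac1n\sum_i\ell(h_i(w))$ with a smooth loss $\ell$ and Lipschitz models $h_i$. They show that, under interpolation, stochastic subgradient descent (SSGD) has the same $\mathcal O(1/T)$ error as SGD on smooth problems. They then ask whether momentum can improve this rate, and answer no with the example
$$\ell=\tfrac12(\cdot)^2,\qquad h(w)=L\|w-w^*\|_\infty .$$

In this example a single sample takes a maximum over more residuals than the algorithm has iterations. The nonsmoothness of a model is often much narrower. Max-pooling and multi-output regression suggest $h_i(w)=\|B_iw-y_i\|_\infty$, where each $B_i$ has a fixed number $k$ of rows. The objective can still have exponentially many pieces, and its subgradient can still jump by a constant fraction of its norm. Does a narrow maximum also block acceleration?

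It does not. Table 1 summarizes the answer, and our contributions are as follows.

- **An acceleration criterion.** Suppose $2f$ is within a factor $\chi$ of a squared seminorm on which the Hilbert transform has norm $\hbar$, and let $K=\sqrt\chi\,\hbar$. An explicit subgradient method has error $\mathcal O(K^2T^{-1-2/(\pi(K+1))})$ (Theorem 4.5). The method does not know the seminorm, and $\hbar$ does not grow when samples are averaged. For maxima of width $k$, $\hbar=\mathcal O(\log k)$.
- **Matching lower bounds.** The gain of order $1/(\sqrt\chi\log k)$ in the exponent is optimal jointly in $\chi\geq2$ and $k\geq2$ (Theorem 4.8). For Euclidean seminorms we find the optimal error up to a factor depending only on $\chi$ (Theorems 4.6 and 4.9).
- **An accelerated SSGD.** With batch size $B$, the error is $\tilde{\mathcal O}(T^{-1-2/(\pi(K+1))}+1/(BT))$ for fixed $K$ (Theorem B.1).

| convex interpolating objective | optimal $\gamma$ in the error $T^{-\gamma}$ |
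|---|---|
| general (Fang et al., 2021) | $1$ |
| within a factor $\chi\ge2$ of width $k\ge2$ (this paper) | $1+\Theta\big(1/(\sqrt\chi\log k)\big)$ |
| within a factor $\chi>1$ of a quadratic (this paper) | $1+\frac2\pi\arcsin\chi^{-1/2}$ |
| quadratic (Nemirovski & Yudin, 1983) | $2$ |

Table 1: Dimension-free rates with a subgradient oracle.

## 2 RELATED WORK

### 2.1 FIRST-ORDER METHODS FOR NONSMOOTH OPTIMIZATION

Goujaud, Taylor & Dieuleveut (2022) found the exact minimax error, $L^2R^2/(2(T+1))$ in our notation, for convex functions with a quadratic upper bound. To our knowledge, this is also the best previous dimension-free black-box rate for the classes studied here.

Universal methods accelerate when subgradient jumps are small (Nesterov, 2015; Diakonikolas & Guzmán, 2026). Here the jumps at objective level $\epsilon$ can have order $L\sqrt\epsilon$, and those bounds again give $\mathcal O(1/\epsilon)$ iterations. Chen et al. (2026) accelerate nonsmooth sample averages of a smooth population risk, down to an error floor set by the sample size. Bullins et al. (2026) obtain faster nonsmooth rates from the geometry of the feasible set. Smoothing (Nesterov, 2005) needs an explicit representation of the objective. For smooth interpolating problems, acceleration with a linear minibatch speedup is due to Woodworth & Srebro (2021).

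### 2.2 MOMENTUM AND HARMONIC ANALYSIS

Our method combines optimistic gradient steps (Rakhlin & Sridharan, 2013) with a fractional version of anytime online-to-batch averaging (Cutkosky, 2019). Yarotsky (2025) used power-law memory to accelerate SGD on quadratics, and trading fractional order against robustness goes back to Bode (1945). Our analysis is a multiplier argument in the tradition of Zames & Falb (1968) and Lessard, Recht & Packard (2016).

The lower bounds use random rotations (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016) and the classical renorming of a basis by its largest partial sum. The Euclidean instance uses the basis of Babenko (1948) and the angle estimate of Helson & Szegő (1960).

## 3 PROBLEM SETTING

We minimize
$$f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i=\ell\circ h_i,\qquad w\in\mathbb R^d .$$
The loss $\ell$ is convex and 1-smooth with $\min\ell=\ell(0)=0$, and each $h_i$ is $L$-Lipschitz. Throughout, $f$ is convex, $f(w^*)=0$, and $\|w^{(0)}-w^*\|\le R$ in the Euclidean norm. Since $(\ell')^2\le2\ell$, the functions $\sqrt{2f_i}$ and $\sqrt{2f}$ are $L$-Lipschitz. Hence, as in Fang et al. (2021, Proposition 4.1),
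$$2f(w)\le L^2\|w-w^*\|^2,\qquad \|g\|^2\le2L^2f(w)\quad\forall g\in\partial f(w),\tag{3.1}$$
and likewise for each $f_i$.

We call $f$ **$\chi$-comparable** to a nonzero seminorm $N$ if
$$N(w-w^*)^2\le 2f(w)\le\chi\,N(w-w^*)^2\qquad\forall w.\tag{3.2}$$
A seminorm has **width $k$** if $N(x)^2=\sum_i\|B_ix\|_\infty^2$ for finitely many matrices with at most $k$ rows each. Width one means that $N(x)=\|Ax\|$ is Euclidean.

The discrete Hilbert transform of a square-summable sequence $x:\mathbb Z\to\mathbb R^d$ is $(Hx)_t=\frac1\pi\sum_{s\ne t}x_s/(t-s)$. The **Hilbert constant** $\hbar(N)$ is the least number such that, for all these sequences,
$$\sum_tN((Hx)_t)^2\le\hbar(N)^2\sum_tN(x_t)^2 .$$

Our method has an order $\beta\in(0,\frac12)$ and a horizon $T$. Define $a_j$ by $\sum_{j\ge0}a_jz^j=(1-z)^{-\beta}$, with $a_j=0$ for $j<0$. Given points $y^{(0)},\dots,y^{(T-1)}$, set
$$b_t=\sum_{j=0}^{T-1}a_{t-j},\qquad w^{(t)}=\frac1{b_t}\sum_{j=0}^{T-1}a_{t-j}\,y^{(j)}\qquad\text{for every }t\ge0.\tag{3.3}$$
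For $t<T$, this is the Cesàro mean of order $\beta$ of $y^{(0)},\dots,y^{(t)}$. The formulas $a_j=\frac\beta j\prod_{1\le i<j}(1+\frac\beta i)$ and $b_t=\prod_{1\le i\le t}(1+\frac\beta i)$ give
$$\beta j^{\beta-1}\le a_j\le2\beta j^{\beta-1}\ \ (j\ge1),\qquad (t+1)^\beta\le b_t\le2(t+1)^\beta\ \ (t<T).\tag{3.4}$$
In particular, the full sequences $(a_j)$ and $(b_t)$ are square-summable.

---

**Algorithm 1** Subgradient method with fractional momentum and learning rate $\alpha$.

1. Initialize $u^{(0)}=w^{(0)}$ and $m^{(-1)}=0$.
2. For $t=0,\dots,T-1$:
   - set $y^{(t)}=u^{(t)}-\alpha m^{(t-1)}$;
   - compute $w^{(t)}$ by (3.3) and query $g^{(t)}\in\partial f(w^{(t)})$;
   - set $m^{(t)}=\sum_{s=0}^ta_{t-s}b_sg^{(s)}$ and $u^{(t+1)}=u^{(t)}-\alpha m^{(t)}$.

---

We write $\hat x(z)=\sum_tx_tz^t$, and $\int$ for the mean over $z=e^{i\omega}$, $0<\omega<2\pi$. Sequences indexed by $t\ge0$ are extended by zero to $t<0$. The letter $C$ denotes absolute constants.

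## 4 MAIN RESULTS

### 4.1 HILBERT CONSTANTS AND BOUNDS ON THE SUBGRADIENT

**Proposition 4.1** (Hilbert constants).
*(a) Always $\hbar(N)\ge1$, with equality if $N$ is Euclidean.
(b) If $N(x)^2=\sum_iN_i(B_ix)^2$, then $\hbar(N)\le\max_i\hbar(N_i)$.
(c) If $N$ has width $k\ge2$, then $\hbar(N)\le C\log k$.*

Appendix A derives these facts from classical theorems. Part (b) is the reason that neither the number of samples nor the conditioning of the data enters our rates.

More generally, $H$ is bounded on $\ell_2(\mathbb Z;X)$ exactly when the Banach space $X$ has the unconditional martingale difference (UMD) property (see Berkson, Gillespie & Muhly, 1986). For such a space, for example $L_p$ with $1<p<\infty$, the constant $\hbar(\|A\cdot\|_X)$ is bounded uniformly in $A$ and $d$.

Let $N_*(g)=\sup\{\langle g,y\rangle:N(y)\le1\}$.

**Proposition 4.2** (Alignment of subgradients). *If (3.2) holds and $g\in\partial f(w^*+x)$, then*
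$$\frac{N_*(g)^2}{2\chi}+\frac{N(x)^2}2\le\langle g,x\rangle.\tag{4.1}$$

*Proof.* For every $y$, convexity and (3.2) give
$$\langle g,y\rangle-\tfrac\chi2N(y)^2\le\langle g,y\rangle-f(w^*+y)\le\langle g,x\rangle-f(w^*+x)\le\langle g,x\rangle-\tfrac12N(x)^2 .$$
Maximize over $y$. ∎

### 4.2 CONVERGENCE RATE OF FRACTIONAL MOMENTUM

Put $x_t=b_t(w^{(t)}-w^*)$ and $p_t=b_tg^{(t)}$. The analysis compares the two quantities
$$Q=\sum_{t<T}\langle m^{(t)},y^{(t)}-w^*\rangle,\qquad F=\sum_{t<T}b_t^2f(w^{(t)}).$$
The first is the regret of an online learner. The next lemma bounds it and rewrites it as a convolution.

**Lemma 4.3** (Two views of the regret). *Let $c_j=\dfrac{\sin\pi\beta}{\pi(\beta-j)}$ for $j\in\mathbb Z$.*

*(a) For arbitrary points $y^{(j)}$, we have $(c*x)_t=0$ for $t\ge T$, and $Q=\sum_{t<T}\langle p_t,(c*x)_t\rangle$.*

*(b) For the points of Algorithm 1 and any square-summable continuation of $(p_t)_{t<T}$ to $t\ge T$,*
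$$Q\le\frac{R^2}{2\alpha}+\alpha\int|1-z|\,\|\hat p\|^2 .$$

*Proof.* (a) Direct integration shows that the $c_j$ are the Fourier coefficients of
$$\hat c=e^{i\beta(\omega-\pi)}=(1-z)^\beta(1-\bar z)^{-\beta}.$$
Let $Y(z)=\sum_{j<T}(y^{(j)}-w^*)z^j$. By (3.3), $\hat x=(1-z)^{-\beta}Y$, so $\hat c\,\hat x=(1-\bar z)^{-\beta}Y$. Thus
$$(c*x)_t=\sum_{j<T}a_{j-t}(y^{(j)}-w^*),$$
which vanishes for $t\ge T$. Pairing with $p_t$ and exchanging the finite sums gives $Q$.

(b) The update of $u^{(t)}$ and the identity $y^{(t)}-u^{(t+1)}=\alpha(m^{(t)}-m^{(t-1)})$ give
$$\langle m^{(t)},y^{(t)}-w^*\rangle=\frac{\|u^{(t)}-w^*\|^2-\|u^{(t+1)}-w^*\|^2}{2\alpha}+\frac\alpha2\Big(\|m^{(t)}-m^{(t-1)}\|^2-\|m^{(t-1)}\|^2\Big).$$
Sum over $t<T$. The differences $m^{(t)}-m^{(t-1)}$ are the first $T$ coefficients of $(1-z)^{1-\beta}\hat p$. Since $|1-z|^{2-2\beta}\le2|1-z|$, Parseval's identity gives
$$\sum_{t<T}\|m^{(t)}-m^{(t-1)}\|^2\le2\int|1-z|\,\|\hat p\|^2,\tag{4.2}$$
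which proves (b). ∎

In the limit $\beta=0$, convexity alone gives $Q\ge F$. For $\beta>0$, the kernel $c$ is approximately the identity minus $\pi\beta$ times the Hilbert transform. A bound on $\hbar$ therefore preserves the inequality up to a constant.

**Lemma 4.4** (Regret controls the objective). *Assume (3.2), let $K\ge\sqrt\chi\,\hbar(N)$, and let $\beta=1/(\pi(K+1))$. For arbitrary points $y^{(j)}$,*
$$Q\ge \frac{F}{2(K+1)}.$$

*Proof.* For the analysis only, choose $g^{(t)}\in\partial f(w^{(t)})$ also for $t\ge T$. Let $S=\sum_{t\ge0}\langle p_t,x_t\rangle$. This sum is finite, because $(b_t)$ is square-summable and every $w^{(t)}$ lies in the convex hull of the $y^{(j)}$. By convexity, $S\ge F$.

Multiply (4.1) by $b_t^2$, sum over $t$, and use the AM–GM inequality:
$$\Big(\sum_tN_*(p_t)^2\Big)^{1/2}\Big(\sum_tN(x_t)^2\Big)^{1/2}\le\sqrt\chi\,S.\tag{4.3}$$
With $\theta=\pi\beta$, decompose
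$$c*x=\frac{\sin\theta}\theta\,x-(\sin\theta)Hx-e*x,\qquad e_0=0,\quad e_j=\frac{\beta\sin\theta}{\pi j(j-\beta)}>0\ \ (j\ne0).$$
The partial fraction expansion of the cotangent gives $\sum_je_j=\frac{\sin\theta}\theta-\cos\theta\le\theta^2/3$.

By Lemma 4.3(a), $Q=\sum_{t\ge0}\langle p_t,(c*x)_t\rangle$. Apply Cauchy–Schwarz, the definition of $\hbar$, Young's convolution inequality and (4.3):
$$Q\ge\Big(1-\frac{\theta^2}6-K\theta-\frac{K\theta^2}3\Big)S\ge\Big(1-K\theta-\frac{K\theta^2}2\Big)S\ge\frac\theta2S .$$
Here we used $K\ge\sqrt\chi\ge1$, $1-K\theta=\theta$ and $K\theta\le1$. ∎

**Theorem 4.5** (Accelerated rate). *Let $f$ be $\chi$-comparable to $N$, and let $K\ge\sqrt\chi\,\hbar(N)$. Run Algorithm 1 with $\beta=1/(\pi(K+1))$ and $\alpha=1/(16(K+1)L^2)$. Then $\bar w=\sum_{t<T}b_t^2w^{(t)}/\sum_{t<T}b_t^2$ satisfies*
$$f(\bar w)\le\frac{64(K+1)^2L^2R^2}{T^{\,1+\frac{2}{\pi(K+1)}}}.$$
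*If $N$ has width $k\ge2$, one can take $K=C\sqrt\chi\log k$.*

*Proof.* Continue $p$ by zero in Lemma 4.3(b). By (3.1) and Lemma 4.4,
$$\frac F{2(K+1)}\le Q\le\frac{R^2}{2\alpha}+4\alpha L^2F .$$
Hence $F\le32(K+1)^2L^2R^2$. By (3.4), $\sum_{t<T}b_t^2\ge T^{1+2\beta}/2$. Jensen's inequality completes the proof. ∎

If $f$ is also $\mu$-strongly convex, restarting from $\bar w$ every $\lceil(256(K+1)^2L^2/\mu)^{1/(1+2\beta)}\rceil$ steps halves the squared distance to $w^*$. For fixed $K$, the iteration count is then sublinear in the condition number $L^2/\mu$, whereas the bound of Fang et al. (2021, Theorem 4.5) is linear in it.

For Euclidean seminorms, a frequency-by-frequency estimate reaches the exact exponent.

**Theorem 4.6** (Rate near a quadratic). *Let $f$ be $\chi$-comparable to a Euclidean seminorm, with $\chi>1$. Run Algorithm 1 with $\beta=\frac1\pi\arcsin\chi^{-1/2}$ and $\alpha=1/(8\pi\chi^2L^2)$. Then the points (3.3) satisfy*
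$$\min_{T\le t<2T}f(w^{(t)})\le\frac{500\,\chi^3}{\sqrt{1-1/\chi}}\cdot\frac{L^2R^2}{T^{\,1+\frac2\pi\arcsin\chi^{-1/2}}}.$$
*The same bound holds at their $b_t^2$-weighted average, which needs no further queries.*

*Proof.* Write $N(x)=\|Ax\|$. By (3.1) and (3.2), $\|A\|\le L$. Let $\delta=\cos\pi\beta=\sqrt{1-1/\chi}$ and $r_t=Ax_t$.

For $t<T$, since $N_*(p_t)$ is finite, we can write $p_t=\chi A^\top s_t$ with $\chi\|s_t\|=N_*(p_t)$. Then (4.1) says that $\|s_t-r_t\|\le\delta\|r_t\|$. For $t\ge T$, set $s_t=r_t$ and $p_t=\chi A^\top s_t$. Put $e=s-r$ and $\varphi=\operatorname{Re}\hat c=\cos(\beta(\omega-\pi))\in[\delta,1]$. Lemma 4.3(a) and Parseval's identity give
$$\begin{aligned}\frac{2Q}\chi&\ge\int\big(2\varphi\|\hat r\|^2-2\|\hat e\|\|\hat r\|\big)\ge\int\Big(\varphi\|\hat r\|^2-\frac{\|\hat e\|^2}\varphi\Big)\\
&=\sum_t\Big(\delta\|r_t\|^2-\frac{\|e_t\|^2}\delta\Big)+\int(\varphi-\delta)\Big(\|\hat r\|^2+\frac{\|\hat e\|^2}{\delta\varphi}\Big)\\
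&\ge\delta\sum_{t\ge T}\|r_t\|^2+\frac12\int(\varphi-\delta)\|\hat s\|^2 .\end{aligned}$$
The function $\varphi$ is concave on $[0,2\pi]$, equals $\delta$ at the endpoints, and equals $1$ at $\pi$. Therefore
$$\varphi-\delta\ge\frac{(1-\delta)|1-z|}\pi\ge\frac{|1-z|}{2\pi\chi}.$$
Combining with Lemma 4.3(b),
$$\frac{\chi\delta}2\sum_{t\ge T}\|r_t\|^2+\frac1{8\pi}\int|1-z|\|\hat s\|^2\le Q\le\frac{R^2}{2\alpha}+\alpha\chi^2L^2\int|1-z|\|\hat s\|^2 .$$
The integrals cancel. Since $b_t^2f(w^{(t)})\le\frac\chi2\|r_t\|^2$, we obtain
$$\sum_{t\ge T}b_t^2f(w^{(t)})\le4\pi\chi^2L^2R^2/\delta .$$
For $T\le t<2T$, (3.4) gives $b_t\ge T\beta(2T)^{\beta-1}\ge\beta T^\beta/2$. Finally, $\beta\ge1/(\pi\sqrt\chi)$ and $16\pi^3<500$. ∎

As an example, let $\ell=\frac12(\cdot)^2$ and let each $h_i$ be an arbitrary norm of two affine residuals. John's theorem gives $\chi=2$, so the error is $\mathcal O(L^2R^2/T^{3/2})$ for all $n$ and $d$.

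### 4.3 LOWER BOUNDS

An algorithm may now be randomized and may query any $T$ points. Each query returns $f(w)$ and the whole set $\partial f(w)$. An *instance* is a function $f=\frac12h^2$, where $h\ge0$ is convex and $L$-Lipschitz, $h(w^*)=0$, and $\|w^*\|=R$. The initial point is the origin.

Let $M=T+1$. For $v\in\mathbb R^M$, let $v^t=(v_{\min(j,t)})_{j=1}^M$ be the sequence $v$ *stopped at time $t$*. Both lower bounds come from seminorms for which stopping is a bounded operation.

**Lemma 4.7** (From stopping to hardness). *Let $E$ be a seminorm on $\mathbb R^M$ such that, for some $\lambda>0$ and all $v$ and $t$,*
$$\lambda|v_t|\le E(v^t)\le\min\{\Lambda\|v\|,\ \Gamma E(v)\}.$$
*Let $\chi>\Gamma^2$. For large $d$ there is a distribution of instances on which every algorithm, with probability at least $0.9$, outputs a point with*
$$f\ge\frac{\lambda^2L^2R^2}{32\Lambda^2M}.$$
*Each instance is $\chi$-comparable to a multiple of $(E(U^\top x)^2+\nu^2\|x\|^2)^{1/2}$ for some $U$ and $\nu$. If $E$ has width $k$, so does this seminorm.*

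*Proof.* By scaling, assume $L=R=\Lambda=1$. Then $\lambda\le1\le\Gamma$. Let $\sigma=M^{-1/2}$. Choose $\rho\in(0,1)$ with $\rho^{2M+2}\ge\max\{\frac12,\Gamma^2/\chi\}$, and then $\nu\in(0,\sigma/2]$ with $\rho(1+12M\nu/\lambda)<1$.

*Construction.* Let $U$ have uniformly random orthonormal columns $u_1,\dots,u_M$. Put
$$w^*=\sigma\sum_ju_j,\qquad v=U^\top(w-w^*),\qquad \phi=(\|w\|-1)_+ ,$$
and note that $\phi\le\|w-w^*\|\le\phi+2$. Define
$$S_t=\sqrt{E(v^t)^2+\nu^2\phi^2}\ \ (t\le M),\qquad S_{M+1}=\sqrt{E(v)^2+\nu^2\|w-w^*\|^2},$$
$$h=2^{-1/2}\max_{1\le t\le M+1}\rho^tS_t .$$
Each $S_t$ is convex, $\sqrt2$-Lipschitz and zero at $w^*$. The inequalities $\rho^{M+1}S_{M+1}\le\sqrt2\,h\le\Gamma S_{M+1}$ give comparability. Since $v_j=\langle u_j,w\rangle-\sigma$, the function $S_t$ depends only on $u_1,\dots,u_t$ when $t\le M$.

*Points that reveal one direction.* For $t\le M$, call $w$ *$t$-blind* if $|\langle u_j,w\rangle|\le\nu^2\|w\|$ for all $j\ge t$. At such a point $S_t\ge\lambda\sigma/2$. Indeed, if $\nu^2\|w\|\le\sigma/2$ then $|v_t|\ge\sigma/2$, and otherwise $\nu\phi\ge\sigma/(2\nu)-\nu\ge\frac12$. Consequently
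$$f(w)\ge\tfrac14\rho^{2t}S_t^2\ge\frac{\lambda^2}{32M}.$$
At a $t$-blind point we also have $\|v^j-v^t\|\le2\sqrt M\nu^2\|w\|$ for $t\le j\le M$, and $\nu\|w\|\le S_t+1$. So for $t<j\le M+1$,
$$S_j\le S_t+2\sqrt M\nu^2\|w\|+2\nu\le S_t+4\sqrt M\nu(S_t+1)\le(1+12M\nu/\lambda)S_t .$$
Hence $\rho^jS_j<\rho^tS_t$. Near $w$, therefore, $f$ coincides with $f^{[t]}=\frac14\max_{j\le t}\rho^{2j}S_j^2$.

*Simulation.* Run the algorithm with its $t$-th query answered by $f^{[t]}$, and regard its output as the $M$-th point. The $t$-th point depends only on $u_1,\dots,u_{t-1}$ and the random seed. Given these, each $u_j$ with $j\ge t$ is a uniform unit vector in a subspace of dimension $d-t+1$. By Markov's inequality and a union bound, the $t$-th point is $t$-blind for every $t$, except with probability at most $M^2/(\nu^4(d-M))$. This is below $0.1$ for large $d$. Outside the exceptional event, the simulated run is the true run. ∎

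The first hard seminorm places narrow copies of the $\ell_\infty$ example at every scale.

**Theorem 4.8** (Lower bound for width $k$). *Let $k\ge2$ and $\chi\ge2$. For large $d$ and every algorithm, there is an instance that is $\chi$-comparable to a seminorm of width $k$ and on which, with probability at least $0.9$, the output satisfies*
$$f\ge\frac{L^2R^2}{128\,\chi\,(T+1)^{1+4/(\sqrt\chi\log k)}}.$$

*Proof.* Extend $v$ by $v_0=0$ and $v_j=v_M$ for $j>M$. Let $\tau=e^{-2/\sqrt\chi}$ and $l_0=\lceil\log_kM\rceil$. For each level $0\le l<l_0$ and each multiple $q\ge0$ of $k^{l+1}$, define
$$o_{l,q}(v)=\max_{1\le j\le k}|v_{q+jk^l}-v_q|,\qquad E(v)^2=\sum_{l,q}\tau^{2l}o_{l,q}(v)^2 .$$
Only finitely many terms are nonzero, and $E$ has width $k$. We verify the three bounds of Lemma 4.7.

If $q\ge t$, then $o_{l,q}(v^t)=0$. Otherwise $o_{l,q}(v^t)\le|v_q|+|v_j|$ for some $j$ with $q<j\le\min(t,q+k^{l+1})$. These ranges are disjoint within a level, so $\sum_qo_{l,q}(v^t)^2\le4\|v\|^2$. We may take $\Lambda^2=4/(1-\tau^2)$.

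Let $q_l$ be the largest multiple of $k^{l+1}$ strictly below $t$, and write $o_l=o_{l,q_l}(v)$. Telescoping along $t,q_0,q_1,\dots,q_l$ gives
$$|v_t-v_{q_l}|\le o_0+\dots+o_l.\tag{4.4}$$
Stopping at $t$ leaves the terms with $q<q_l$ unchanged and makes those with $q>q_l$ zero. By (4.4), the remaining term at level $l$ obeys
$$\tau^lo_{l,q_l}(v^t)\le\sum_{i\le l}\tau^{l-i}\cdot\tau^io_i .$$
Young's inequality shows that we may take $\Gamma=1/(1-\tau)$. Since $1-e^{-2x}>x$ on $(0,2^{-1/2}]$, we have $\Gamma^2<\chi$.

Finally, $q_{l_0-1}=0$. Applying (4.4) to $v^t$ and using Cauchy–Schwarz,
$$|v_t|^2\le\frac{\tau^{-2(l_0-1)}}{1-\tau^2}E(v^t)^2 .$$
Thus we may take $\lambda^2=(1-\tau^2)M^{-4/(\sqrt\chi\log k)}$. Lemma 4.7 and $(1-\tau^2)^2\ge1/\chi$ finish the proof. ∎

**Theorem 4.9** (Lower bound near a quadratic). *Let $\chi>1$. For large $d$ and every algorithm, there is an instance that is $\chi$-comparable to a Euclidean seminorm and on which, with probability at least $0.9$, the output satisfies*
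$$f\ge\frac{L^2R^2}{800\,\chi\,(T+1)^{1+\frac2\pi\arcsin\chi^{-1/2}}}.$$

*Proof.* Let $\beta_0=\frac1\pi\arcsin\chi^{-1/2}$, and choose $\beta\in(\beta_0,\frac12)$ with $M^{2\beta}\le2M^{2\beta_0}$. With $v_0=0$, define
$$P_v(z)=\sum_{j=1}^M(v_j-v_{j-1})z^{j-1},\qquad W=|1-z|^{2\beta-1},\qquad E(v)^2=\int|P_v|^2W .$$
This norm is Euclidean. The polynomial $P=P_{v^t}$ consists of the first $t$ terms of $P_v$.

*The constant $\Lambda$.* We have $P=(1-z)\sum_{j<t}v_jz^{j-1}+v_tz^{t-1}$ and $|1-z|^2W\le4$. The inequality $|1-z|\ge2\omega/\pi$ on $[0,\pi]$ gives $\int W\le1/(2\beta)$. Thus $E(v^t)^2\le(4+\frac1{2\beta})\|v\|^2$, and we may take $\Lambda^2=5/(2\beta)$.

*The constant $\Gamma$.* Let $P'=P_v-P$ and $s=\sin\pi\beta$. On the circle, $P'\bar P$ is a polynomial in $z$ with no constant term. The integrable function $(1-z)^{2\beta-1}$ has no negative Fourier coefficients, so $\int P'\bar P\,(1-z)^{2\beta-1}=0$.

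Write $(1-z)^{2\beta-1}=We^{i\psi}$. Then $\cos\psi\ge s$, which implies $|1-se^{i\psi}|\le\sqrt{1-s^2}$. Hence, with $\|\cdot\|_W$ the norm of $L^2(W)$,
$$\Big|\int P'\bar PW\Big|=\Big|\int P'\bar PW(1-se^{i\psi})\Big|\le\sqrt{1-s^2}\,\|P\|_W\|P'\|_W .$$
Expanding the square gives $\|P+P'\|_W^2\ge s^2\|P\|_W^2$. We may take $\Gamma=1/s<\sqrt\chi$.

*The constant $\lambda$.* The number $v_t$ is the coefficient of $z^{t-1}$ in
$$\frac P{1-z}=\big(P\,(1-z)^{\beta-1/2}\big)\cdot(1-z)^{-\beta-1/2}.$$
The coefficients of the first factor have $\ell_2$ norm $E(v^t)$. The $j$-th coefficient of the second is $\prod_{i=1}^j(1-\frac{1/2-\beta}i)\le(j+1)^{\beta-1/2}$. By Cauchy–Schwarz, $v_t^2\le E(v^t)^2M^{2\beta}/(2\beta)$, so we may take $\lambda^2=2\beta M^{-2\beta}$.

Lemma 4.7 now gives $f\ge\beta^2L^2R^2/(40M^{1+2\beta})$. The claim follows from $\beta\ge1/(\pi\sqrt\chi)$ and $80\pi^2<800$. ∎

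This family joins two familiar hard instances. At $\beta=\frac12$, $E(v)^2=\sum_j(v_j-v_{j-1})^2$ is the chain quadratic of smooth optimization. As $\beta\to0$, the normalized weight $W$ concentrates at $z=1$. After this normalization, $\max_tE(v^t)$ tends to $\|v\|_\infty$, the example of Fang et al. (2021).

## 5 CONCLUSION AND DISCUSSION

Maxima of any fixed width allow a polynomial improvement on $\mathcal O(1/T)$ under interpolation. For fixed $\chi\ge2$, the improvement is $T^{\Theta(1/\log k)}$, up to a factor $\mathcal O(\log^2k)$. This agrees with the lower bound of Fang et al., whose example has $k=T+1$.

The results have limits. Condition (3.2) is two-sided, so it generally excludes one-sided losses such as the squared hinge. Theorem 4.8 does not cover $\chi=1$, where a better exponent may be possible. Algorithm 1 stores its history and needs a bound on $K$, and we have not tested it numerically. We also do not know whether the UMD property is necessary for polynomial acceleration on all objectives comparable to the squared norm of a given space.

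## APPENDIX

## A THE PROOF OF PROPOSITION 4.1

(a) The symbol of $H$ has modulus $|1-\omega/\pi|$, so $H$ has norm one on $\ell_2(\mathbb Z)$. Restricting to a line gives $\hbar\ge1$, and Parseval's identity gives equality for Euclidean seminorms.

(b) The transform $H$ commutes with each $B_i$. Sum the defining inequalities over $i$.

(c) By (b), it suffices to treat $X=\ell_\infty^k$. Let $\mathcal H$ be the Hilbert transform on $\mathbb R$. We use two classical results, each valid for $3\le p<\infty$ with an absolute constant $C$.

- M. Riesz's theorem: $\|\mathcal H\|_{L^p(\mathbb R)}\le Cp$ (Grafakos, 2014, Theorem 5.1.7).
- The Benedek–Calderón–Panzone theorem: $\|\mathcal H\|_{L^2(\mathbb R;X)}\le C(1+\|\mathcal H\|_{L^p(\mathbb R;X)})$ for every Banach space $X$ (Grafakos, 2014, Theorem 5.6.1).

Take $p=3+\log k$, so that $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\mathbb R^k$. Applying the first result to each coordinate gives $\|\mathcal H\|_{L^p(\mathbb R;X)}\le Cp$. The second then gives $\|\mathcal H\|_{L^2(\mathbb R;X)}\le C\log k$.

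Now apply $\mathcal H$ to functions that are constant on unit intervals, and average the result over unit intervals. This shows that convolution with the odd kernel
$$\frac1\pi\int_{-1}^1\frac{1-|u|}{j+u}\,du=\frac1{\pi j}+\mathcal O(|j|^{-3})\qquad(j\neq0)$$
has norm at most $C\log k$ on $\ell_2(\mathbb Z;X)$. The error term is summable, so $\hbar(\ell_\infty^k)\le C\log k$. ∎

## B ACCELERATING THE STOCHASTIC SUBGRADIENT METHOD

At step $t$, let $\tilde g^{(t)}$ be the average of subgradients $g_i\in\partial f_i(w^{(t)})$ over $B$ independent uniform indices. We assume that $g^{(t)}=\frac1n\sum_ig_i\in\partial f(w^{(t)})$. This holds when the $f_i$ are convex, and it is also used by Fang et al. (2021). By (3.1), the noise $\xi_t=\tilde g^{(t)}-g^{(t)}$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le2L^2\,\mathbb Ef(w^{(t)})/B$.

To absorb the noise, we damp the online learner slightly. Let $T\ge8$, $\eta=1/\log T$, and $\Psi(z)=\sum_j\psi_jz^j=(1-z)^{\eta-1}$. Keep (3.3), and replace the updates of Algorithm 1 by
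$$\tilde m^{(t)}=\sum_{s\le t}a_{t-s}b_s\tilde g^{(s)},\qquad y^{(t)}=w^{(0)}-\alpha\sum_{j<t}\psi_{t-1-j}\,\tilde m^{(j)} .$$

**Theorem B.1** (Minibatch rate). *Let $f$, $K$, $\beta$ and $\bar w$ be as in Theorem 4.5. Take $\alpha=c_*\eta^2/\big(KL^2(1+T^{2\beta}/B)\big)$, where $c_*>0$ is a small absolute constant. Then*
$$\mathbb Ef(\bar w)\le CK^2L^2R^2(\log T)^4\Big(\frac1{T^{1+2\beta}}+\frac1{BT}\Big).$$

*Proof.* Define $m^{(t)}$, $Q$ and $F$ from the exact subgradients $g^{(t)}$ as before. Lemma 4.4 holds for arbitrary $y^{(j)}$, so $F\le4KQ$ on every sample path. Let
$$V=\sum_{t<T}m^{(t)}z^t,\qquad Z=\sum_{t<T}(\tilde m^{(t)}-m^{(t)})z^t,\qquad I=\int|\Psi|\|V\|^2,\qquad J=\int|\Psi|\|Z\|^2 .$$
The update for $y^{(t)}$ gives
$$Q=\langle V(1),w^{(0)}-w^*\rangle-\alpha\operatorname{Re}\int z\Psi\,\bar V\cdot(V+Z).$$

For the first term, let $D=\sum_{t<T}z^t$. Since $|D|\le\min\{T,2/|1-z|\}$ and $T^\eta=e$, Cauchy–Schwarz gives
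$$\|V(1)\|^2=\Big\|\int V\bar D\Big\|^2\le I\int|D|^2|1-z|^{1-\eta}\le\frac{CI}\eta .$$

For the second term, $|\arg\Psi|\le(1-\eta)\pi/2$, so $\operatorname{Re}\Psi\ge\eta|\Psi|$. Also $|1-z||\Psi|\le2$. Treating the cases $|1-z|\le\eta/2$ and $|1-z|>\eta/2$ separately,
$$\operatorname{Re}(z\Psi)\ge\eta|\Psi|-|1-z||\Psi|\ge\frac\eta2|\Psi|-\frac8{\eta^2}|1-z|^2 .$$
Since $\beta\le1/(2\pi)$, we have $\sum_ja_j^2\le C$. So (4.2), which holds for any sequence $p$, and (3.1) give
$$\int|1-z|^2\|V\|^2=\sum_{t<T}\|m^{(t)}-m^{(t-1)}\|^2+\|m^{(T-1)}\|^2\le CL^2F .$$
Collecting these bounds and maximizing over $I$,
$$Q\le CR\sqrt{I/\eta}-\frac{\alpha\eta}2I+\alpha\sqrt{IJ}+\frac{C\alpha L^2F}{\eta^2}\le C\Big(\frac{R^2}{\alpha\eta^2}+\frac{\alpha J}\eta+\frac{\alpha L^2F}{\eta^2}\Big).$$

It remains to bound $J$. We have $Z=\sum_{t<T}b_t\xi_tz^t\sum_{j<T-t}a_jz^j$, and each inner sum has modulus at most $b_{T-1}\le2T^\beta$. Orthogonality of martingale differences and $\int|\Psi|\le C/\eta$ give $\mathbb EJ\le CT^{2\beta}L^2\,\mathbb EF/(\eta B)$. Therefore
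$$\mathbb EF\le\frac{CK}{\eta^2}\Big(\frac{R^2}\alpha+\alpha L^2\big(1+T^{2\beta}/B\big)\mathbb EF\Big).$$
The expectation is finite because there are finitely many sample paths. For small $c_*$, the last term is at most $\frac12\mathbb EF$ and can be absorbed on the left. Divide by $\sum_{t<T}b_t^2\ge T^{1+2\beta}/2$ and apply Jensen's inequality. ∎

With $B=\lceil T^{2\beta}\rceil$ and $K$ fixed, the method reaches error $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ sampled subgradients, as SSGD does, but in only $\tilde{\mathcal O}(\epsilon^{-1/(1+2\beta)})$ sequential steps.
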